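# Local Quasi-Convexity of α-loss for Every α: A Lifted Logistic Model and Its Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

For $\alpha>1$, $\alpha$-loss gains robustness to noisy labels by giving up convexity. In the logistic model with parameter radius $r$, the known Strict-Local-Quasi-Convexity (SLQC) guarantees are perturbative, and their accuracy deteriorates as $\alpha$ moves away from 1. We remove this loss of accuracy by embedding the logistic model in a larger one. For every finite $\alpha\ge1$, every distribution and every $\epsilon>0$, the lifted risk is SLQC with $\kappa=1$ along an explicit direction. As a result, $\alpha^{O(r)}O(r^2/\epsilon^2)$ iterations or samples suffice to come within $\epsilon$ of the best logistic classifier, in any dimension. This bound is polynomial when $\alpha-1=O(\log r/r)$, whereas the loss is convex on the relevant margins only when $\alpha-1=O(e^{-r})$. We also prove that the cost is unavoidable. Up to a factor of order $r/\epsilon$, the optimal SLQC condition number is $\min\{\alpha,1/\epsilon\}^{\Theta(r)}$, and no differentiable reparametrization does better. When $\min\{\alpha,1/\epsilon\}\ge r$, the same exponent is necessary for every statistical query algorithm.

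## 1 Introduction

A surrogate loss for classification should tolerate corrupted labels, and it should be easy to minimize. The $\alpha$-loss family moves between these goals with one parameter, from log-loss at $\alpha=1$ to the error probability of a randomized classifier at $\alpha=\infty$. To choose $\alpha$, one needs to know what increasing it costs.

Sypherd et al. [1] studied this question through SLQC, a condition of Hazan et al. [4] under which Normalized Gradient Descent (NGD) reaches accuracy $\epsilon$. Their main landscape result [1, Theorem 2] transfers SLQC from $\alpha$ to a nearby $\alpha'$, replacing $\epsilon$ by $\epsilon+|\alpha-\alpha'|(r+\log2)^2$. Starting from log-loss, it can therefore certify accuracy $\epsilon$ only for $\alpha-1=O(\epsilon/r^2)$. Some restriction is inevitable in the logistic model itself, which can have poor stationary points (Section 2). We show that enlarging the model removes the restriction, and we determine the cost.

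**Our Contributions:**

1. We construct a single extension of the logistic model on which the $\alpha$-risk is $(\epsilon,1)$-SLQC for all $\epsilon>0$ and all $\alpha\in[1,\infty)$. Nothing is assumed about the distribution beyond bounded features. Increasing $\alpha$ affects only the distance to the target, which is at most $Cr\alpha^{Cr}$ (Theorem 1).
2. We derive a kernel algorithm with expected excess $\alpha$-risk $O(r\alpha^{Cr}/\sqrt n)$ from $n$ samples (Corollary 2).
3. We prove that the exponent $r\log\min\{\alpha,1/\epsilon\}$ is optimal for SLQC, for every $\alpha>1$ (Theorem 2). For large $\alpha$ and small $\epsilon$, it is optimal for all statistical query algorithms (Theorem 3).

Our setting differs from that of [1] in two ways. The output competes with every logistic classifier but need not be one. Also, the descent direction is, up to a boundary rule, the gradient with respect to an additive correction of the current classifier.

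### 1.1 Related Work

The transfer theorem of [1] was revised in [2], where the permitted change in $\alpha$ depends on a lower bound on the gradient norm. It was then strengthened by a bootstrapping argument in [3]. These results remain perturbative. Bondugula et al. [5] obtain a convex training problem from a minimax formulation of $\alpha$-loss. Their objective is a worst-case risk over an uncertainty set, rather than the excess risk over the logistic model.

The closest algorithmic result is due to Shalev-Shwartz, Shamir and Sridharan [6]. By approximating the sigmoid in a polynomial kernel space, they handle $\alpha=\infty$ in time $\exp(O(r\log(r/\epsilon)))$. Since $\alpha$-loss is convex in the predicted probability, their method also applies to finite $\alpha$, but the exponent of $1/\epsilon$ still grows linearly in $r$. Our sample bound has exponent 2 for each finite $\alpha$, and its exponential factor disappears as $\alpha\to1$. We claim no essential improvement of their upper bound at $\alpha=\infty$.

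Several of our tools are borrowed. The feature kernel is that of [6]. Predicting with a root of a kernel expansion is the idea of defensive forecasting [7]. Test functions that depend on the current prediction are used for loss minimization in omniprediction [8], including for non-convex losses [9] and with kernels [10]. Shamir [11] compares residual models with linear predictors through gradient inequalities. Replacing a straight direction by a curved one in the gradient inequality is Hanson's invexity [12], and the product of sinc functions in Appendix A goes back to Ingham [13]. Our lower bounds use symmetrization, in the spirit of [14], and the standard parity argument [15]. The main new ingredient is an exact curved direction for $\alpha$-loss whose growth rate in the complex plane is $O(\log\alpha+1/r)$.

## 2 α-loss and the Logistic Model

Let $r\ge1$, let $\mathbb B_d(r)$ be the closed Euclidean ball of radius $r$, and let $(X,Y)$ take values in $\mathbb B_d(1)\times\{-1,1\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

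Put $\sigma(z)=1/(1+e^{-z})$ and $\beta=1-1/\alpha$. For $\alpha\in[1,\infty]$, the margin-based $\alpha$-loss and its slope are
$$\ell_\alpha(z)=\int_{\sigma(z)}^1q^{-1/\alpha}\,dq,\qquad w_\alpha(z):=-\ell_\alpha'(z)=\sigma(z)^\beta\sigma(-z)\in(0,1).$$
For $\alpha>1$ we have $\ell_\alpha=(1-\sigma^\beta)/\beta\in[0,1/\beta]$. The integral form gives
$$\ell_\alpha(0)-\ell_\alpha(1)\ge\sigma(1)-\tfrac12>0.23,\qquad 0\le\ell_{\alpha'}-\ell_\alpha\le\frac1{\alpha'-1}\quad(1<\alpha'\le\alpha).\tag{1}$$
The $\alpha$-risk of a classification function $f$ is $R_\alpha(f)=\mathbb E\,\ell_\alpha(Yf(X))$. The logistic model consists of the functions $\langle\theta,\cdot\rangle$ with $\theta\in\mathbb B_d(r)$, and we write $R_\alpha(\theta)$ for their risks.

We use the version of SLQC in which a specified direction stands in for the gradient. This generalization also comes from [4].

**Definition 1.** A function $J$ on a real Hilbert space is $(\epsilon,\kappa,V)$-SLQC at $W$ with direction $G$ if at least one of the following holds:

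1. $J(W)-J(V)\le\epsilon$.
2. $G\ne0$ and $\langle-G,V-W\rangle\ge(\epsilon/\kappa)\|G\|$.

The inequality in item 2 says that $\langle G,W'-W\rangle\le0$ for all $W'$ within distance $\epsilon/\kappa$ of $V$. When item 2 holds, the NGD step $W\leftarrow W-(\epsilon/\kappa)G/\|G\|$ decreases $\|W-V\|^2$ by at least $(\epsilon/\kappa)^2$. So if $J$ is SLQC everywhere, NGD started at 0 reaches item 1 within $(\kappa\|V\|/\epsilon)^2$ steps, as in [4, Theorem 4.1]. We call $\kappa\|V\|/\epsilon$ the *condition number*.

A two-point example shows why a larger model is needed. Let $d=1$, and let $YX$ equal $1/r$ with probability $r/(r+1)$ and $-1$ otherwise. Then $R_\alpha'(0)=0$, while $R_\alpha(r)\le\ell_\alpha(1)+1/(\beta r)$. If $\beta r\ge10$, then (1) gives $R_\alpha(0)-R_\alpha(r)>1/8$. Thus SLQC along the gradient fails at $\epsilon=1/8$ for every $\kappa$.

## 3 Main Results

We first define the larger model. Let $\operatorname{clip}(s)$ be the projection of $s$ onto $[-1,1]$, and put
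$$\chi(s)=\tfrac14\big(2+s/r+\operatorname{clip}(s)\big),\qquad \psi(s)=2^{-1/2}\,\mathbf 1_{[-1,\chi(s)]}\in L^2[-1,1].$$
The map $\chi$ is an increasing bijection from $[-r,r]$ to $[0,1]$. In $\mathcal H=\bigoplus_{j\ge0}L^2[-1,1]\otimes(\mathbb R^d)^{\otimes j}$, define
$$\Psi(s,x)=\bigoplus_{j\ge0}2^{-(j+1)/2}\,\psi(s)\otimes x^{\otimes j}.$$
Then $\|\Psi\|\le1$, and inner products have the closed form
$$\langle\Psi(s,x),\Psi(s',x')\rangle=\frac{1+\min\{\chi(s),\chi(s')\}}{2\,(2-\langle x,x'\rangle)}.\tag{2}$$

**Definition 2 (Lifted model).** For $W\in\mathcal H$ and $x\in\mathbb B_d(1)$, let $S(s)=\langle W,\Psi(s,x)\rangle$. If $S(0)=0$, set $f_W(x)=0$. Otherwise move from 0 in the direction $\operatorname{sign}S(0)$, and let $f_W(x)$ be the first zero of $S$, or the endpoint of $[-r,r]$ if no zero is met. Put $J_\alpha(W)=R_\alpha(f_W)$ and
$$\phi_\alpha(s,y)=y\,w_\alpha(ys)\,\mathbf 1[ys<r],\qquad G_\alpha(W)=-\mathbb E\big[\phi_\alpha(f_W(X),Y)\,\Psi(f_W(X),X)\big].$$

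To interpret $G_\alpha$, take any measurable $f$ with values in $[-r,r]$ and correct it to $f(x)+\langle D,\Psi(f(x),x)\rangle$. The gradient of the risk at $D=0$ is
$$\Gamma_\alpha(f)=-\mathbb E\big[Yw_\alpha(Yf(X))\,\Psi(f(X),X)\big].$$
The direction $G_\alpha(W)$ is $\Gamma_\alpha(f_W)$ with the examples of maximal margin $r$ left out.

### 3.1 The Lifted Landscape via SLQC

**Theorem 1.** *Let $\alpha\in[1,\infty)$ and $r\ge1$. There is a map $\theta\mapsto V^\alpha_\theta$ from $\mathbb B_d(r)$ to $\mathcal H$ with*
$$f_{V^\alpha_\theta}=\langle\theta,\cdot\rangle,\qquad \|V^\alpha_\theta\|\le B_{\alpha,r}:=Cr\alpha^{Cr},$$
*such that, for every distribution of $(X,Y)$, every $W\in\mathcal H$ and every $\theta\in\mathbb B_d(r)$,*
$$J_\alpha(W)-R_\alpha(\theta)\le\langle-G_\alpha(W),V^\alpha_\theta-W\rangle.\tag{3}$$
*In particular, for every $\epsilon>0$, $J_\alpha$ is $(\epsilon,1,V^\alpha_\theta)$-SLQC at every $W$ with direction $G_\alpha(W)$. Moreover, every measurable $f$ with values in $[-r,r]$ satisfies*
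$$R_\alpha(f)-\min_{\theta\in\mathbb B_d(r)}R_\alpha(\theta)\le B_{\alpha,r}\,\|\Gamma_\alpha(f)\|.\tag{4}$$

At $\alpha=1$ this gives the usual $O(r^2/\epsilon^2)$ iteration bound. Applied to a linear $f$, inequality (4) certifies global near-optimality within the original model.

The proof, in Appendix B, rests on a scalar statement. Call a function $v$ *$\alpha$-admissible at $s$* if
$$\ell_\alpha(ys)-\ell_\alpha(yz)\le y\,w_\alpha(ys)\,v(s,z)\qquad\text{for all }z\in\mathbb R,\ y\in\{-1,1\}.\tag{5}$$

**Proposition 1.** *Let $\alpha\in[1,\infty)$, $r\ge1$ and $A=Cr\alpha^{Cr}$. There is a function $v(s,z)$, entire in $z$ and real for real $z$, that is $\alpha$-admissible at every $s\in[-r,r]$ and satisfies*
$$|v(s,z)|\le A,\qquad|v(s,z)-v(s',z)|\le A\,|\chi(s)-\chi(s')|$$
*for all $s,s'\in[-r,r]$ and all complex $z$ with $|z|\le2r$.*

For a convex loss, $v=z-s$ is admissible. At $\alpha=\infty$, the only choice is $(\sigma(z)-\sigma(s))/\sigma'(s)$, which has poles at $\pm i\pi$. For finite $\alpha$, the two inequalities in (5) leave a narrow gap. Appendix A fits an entire function inside that gap, so no approximation error arises.

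Very large $\alpha$, including $\alpha=\infty$, can be handled by truncation. For the rest of the paper, let
$$\bar\alpha:=\min\{\alpha,\,1+2/\epsilon\}.$$

**Corollary 1.** *For $\alpha\in[1,\infty]$ and $\epsilon>0$, $J_\alpha$ is $(\epsilon,2,V^{\bar\alpha}_\theta)$-SLQC at every $W$ with direction $G_{\bar\alpha}(W)$. The condition number is at most $C(r/\epsilon)\bar\alpha^{Cr}$.*

### 3.2 Learning from Samples

The following procedure uses only the kernel (2) and needs no step size.

**Algorithm 1** Lifted descent

1. Set $W_1=0$.
2. For $t=1,\dots,n$, define $f_t(x)$ from $S(s)=\langle W_t,\Psi(s,x)\rangle$ as follows. Take $r$ if $S(r)\ge0$. Otherwise take $-r$ if $S(-r)\le0$. Otherwise bisect in $\chi(s)$ until $|S(s)|\le1/2$. Then update
$$W_{t+1}=W_t+\phi_\alpha(f_t(X_t),Y_t)\,\Psi(f_t(X_t),X_t).$$
3. Return $\bar f=\sigma^{-1}\big(\frac1n\sum_{t=1}^n\sigma(f_t)\big)$.

**Corollary 2.** *Let $\alpha\in[1,\infty)$. On any sequence of $n$ examples, Algorithm 1 uses $O(n^2(d+\log n))$ elementary operations, and for all $\theta\in\mathbb B_d(r)$,*
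$$\sum_{t=1}^n\big[\ell_\alpha(Y_tf_t(X_t))-\ell_\alpha(Y_t\langle\theta,X_t\rangle)\big]\le B_{\alpha,r}\sqrt{2n}.$$
*For i.i.d. examples, $\mathbb E R_\alpha(\bar f)\le\min_{\theta\in\mathbb B_d(r)} R_\alpha(\theta)+B_{\alpha,r}\sqrt{2/n}$.*

Thus excess risk $\epsilon$ is attainable in time $\operatorname{poly}(d,r,1/\epsilon)$ whenever $\alpha-1=O(\log r/r)$. This range does not shrink as $\epsilon\to0$. Both corollaries are proved in Appendix B.

### 3.3 Optimality of the Exponent

Consider any family of classifiers $F(W,\cdot)$, indexed by a Hilbert space, with $F(0,\cdot)=0$ and $F(V_\theta,\cdot)=\langle\theta,\cdot\rangle$. If $F$ is differentiable in $W$ at 0, the gradient of the risk there has the form $-\mathbb E[Yg(X)]$, with $g=w_\alpha(0)\nabla_WF(0,\cdot)$. The direction in Corollary 1 also has this form at $W=0$. The next theorem shows that SLQC at this single point already forces a large condition number.

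**Theorem 2.** *Let $\alpha\in(1,\infty]$, $0<\epsilon\le1/20$ and $r\ge26$, and let $d\ge r^2/\epsilon^2$ be a multiple of 4. Let $x\mapsto g(x)$ and $\theta\mapsto V_\theta$ be arbitrary maps into a real Hilbert space. Suppose that for every finitely supported distribution and every $\theta\in\mathbb B_d(r)$ with $R_\alpha(0)-R_\alpha(\theta)>\epsilon$, the vector $G=-\mathbb E[Yg(X)]$ is nonzero and satisfies $\langle-G,V_\theta\rangle\ge(\epsilon/\kappa)\|G\|$. Then*
$$\frac\kappa\epsilon\,\sup_\theta\|V_\theta\|\ge e^{-1}\bar\alpha^{cr}.$$

This matches Corollary 1 up to the constant in the exponent and a factor $O(r/\epsilon)$. The proof is in Appendix C.

For large $\bar\alpha$, the obstruction extends beyond SLQC. A *statistical query* of tolerance $\xi\in(0,1]$ returns the mean of a chosen $[-1,1]$-valued function of $(X,Y)$, with error at most $\xi$.

**Theorem 3.** *There is an absolute constant $r_0$ such that, whenever $\bar\alpha\ge r\ge r_0$, the following holds in some dimension $d=O(r\log\bar\alpha)$. Suppose an algorithm makes at most $q$ statistical queries of tolerance $\xi$. Suppose that, for every distribution, with probability at least $2/3$ it returns a function $f$, of any form, with $R_\alpha(f)\le\min_{\theta\in\mathbb B_d(r)} R_\alpha(\theta)+\epsilon$. Then $q/\xi^2\ge\bar\alpha^{cr}$.*

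The proof is in Appendix D.

## 4 Concluding Remarks

Once the logistic model is lifted, increasing $\alpha$ costs no accuracy. It costs a factor $\min\{\alpha,1/\epsilon\}^{\Theta(r)}$ in the condition number, and no differentiable parametrization avoids this factor. We have not determined the constant in the exponent. For $\bar\alpha<r$, our lower bound concerns SLQC only and does not exclude faster algorithms of another kind. Extending Proposition 1 to more than two classes is also open.

# Appendices

## A Proof of Proposition 1

Taking $y=1$ and $y=-1$ shows that (5) is equivalent to
$$L_\alpha(s,z):=\int_s^z\frac{w_\alpha(t)}{w_\alpha(s)}\,dt\ \le\ v(s,z)\ \le\ \int_s^z\frac{w_\alpha(-t)}{w_\alpha(-s)}\,dt=:U_\alpha(s,z).\tag{6}$$
We use three elementary facts.

- *Mixing.* A convex combination of functions admissible at $s$ is admissible at $s$.
- *Reflection.* If $v$ is admissible at $-s$, then $-v(-s,-z)$ is admissible at $s$.
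- *Comparison.* Let $w,\tilde w$ be positive and continuous. Suppose $\tilde w/w$ is at least its value at $s$ on $[s,\infty)$, and at most that value on $(-\infty,s]$. Then $\int_s^zw/w(s)\le\int_s^z\tilde w/\tilde w(s)$ for every real $z$.

Comparison shows in particular that $\alpha'$-admissibility implies $\alpha$-admissibility for $\alpha\le\alpha'$, because $w_{\alpha'}/w_\alpha$ is nondecreasing.

### A.1 Weighted approximation by entire functions

**Lemma 1.** *Let $1\le a\le N$ be integers, $\tau_0=2+e\log(N/a)$ and $\tau>0$. There is a real integrable kernel $Q$ with the following property. Let $h:\mathbb R\to[0,N]$ be 1-Lipschitz. Let $F$ be analytic in a neighborhood of the strip $|\operatorname{Im}z|\le a$, with $|F(x+iy)|\le De^{-h(x)}$ on that strip. Then $Q*F$ extends to an entire function, and*
$$|(Q*F)(z)|\le2\tau De^{(\tau+\tau_0)|z|}\qquad(z\in\mathbb C),$$
$$|(Q*F)(z)-F(z)|\le4De^{-(\tau-\tau_0-1)a}e^{-h(z)}\qquad(z\in\mathbb R).$$

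*Proof.* With $\operatorname{sinc}u=\sin u/u$, put
$$M(u)=\operatorname{sinc}^2(u)\prod_{j=a+1}^N\operatorname{sinc}(eu/j),\qquad Q(u)=M(u)\frac{\sin\tau u}{\pi u}.$$
Since $|\operatorname{sinc}u|\le e^{|\operatorname{Im}u|}\min\{1,1/|u|\}$, we have
$$|Q(x+iy)|\le(\tau/\pi)e^{(\tau+\tau_0)|y|}\min\{1,x^{-2}\}.$$
Hence $\int_{\mathbb R} Q(z-t)F(t)\,dt$ is entire and obeys the first bound.

Each index $j\le|x|$ in the product contributes an extra factor $1/e$. Therefore
$$|M(x+iy)|\le e^{\tau_0|y|+a+1-\min\{|x|,N\}}\min\{1,x^{-2}\}.$$
Fix a real $z$ and let $H(u)=M(u)F(z-u)$. As $h(z)-h(z-x)\le\min\{|x|,N\}$,
$$\int_{\mathbb R}|H(x\pm ia)|\,dx\le4eD\,e^{(\tau_0+1)a}e^{-h(z)}.$$
Now write
$$(Q*F)(z)=\frac1{2\pi i}\int_{\mathbb R} H(u)\,\frac{e^{i\tau u}-e^{-i\tau u}}u\,du.$$
Shift the contour to $\operatorname{Im}u=-a$. Then shift the term containing $e^{i\tau u}$ to $\operatorname{Im}u=a$, collecting the residue $H(0)=F(z)$. The decay of $M$ justifies both shifts. On each resulting line, the factor multiplying $H$ has modulus at most $e^{-\tau a}$. Since $8e/(2\pi)<4$, the second bound follows. ∎

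### A.2 The case α ≥ 8

**Lemma 2.** *For $8\le\alpha<\infty$, there is a function $v$ that is $\alpha$-admissible at every real $s$, entire in $z$, real for real $z$ and locally Lipschitz in $s$. Both $|v|$ and, almost everywhere, $|\partial_sv|$ are at most $\alpha^{C(1+|s|+|z|)}$.*

*Proof.* Put $\delta=1/(2\alpha)$, $\gamma=1-\delta$ and $\rho_a(t)=\cosh(t/(2a))^{-2a\gamma}$. Then $w_\alpha(t)$ is a constant multiple of $e^{-\delta t}\rho_1(t)$. Also, $\log\rho_a$ is 1-Lipschitz and $\rho_a(t)\ge e^{-\gamma|t|}$.

Fix an integer $k\ge0$. We first treat $s\in[k-1,k+1]$, with
$$a=\max\{1,\lfloor\delta k/32\rfloor\},\qquad N=k+1.$$
Note that $1\le N/a\le128\alpha+1$.

*Step 1: a smoother target.* Let $\Delta=\log\rho_a-\log\rho_1$. We claim that
$$|\Delta(t)-\Delta(s)|\le\delta|t-s|/2\qquad(t\in\mathbb R).\tag{7}$$
This is trivial if $a=1$. Otherwise $s\ge k/2$ and $a\le\delta s/16$. Convexity of $\log\cosh$ and the bounds $|x|-\log2\le\log\cosh x\le|x|$ give $0\le\Delta\le2a$. This proves (7) for $t\le s/2$. For $t\ge s/2$, it follows from
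$$|\Delta'(t)|\le1-\tanh(t/(2a))\le2e^{-t/a}\le4a/s\le\delta/4.$$

For real $z$, let $I$ be the interval between $s$ and $z$, and put
$$m=\min\{1,|z-s|\},\qquad T=\int_s^z\frac{\rho_a(t)}{\rho_a(s)}\,dt.$$
The integrands of $L_\alpha$ and $U_\alpha$ are $e^{\mp\delta(t-s)}\rho_1(t)/\rho_1(s)$. By (7), both $U_\alpha-T$ and $T-L_\alpha$ are therefore at least
$$\int_I\frac{\rho_a(t)}{\rho_a(s)}\big(1-e^{-\delta|t-s|/2}\big)\,dt.$$
The part of $I$ within $m/2$ of $s$ has at most $e^{1/2}$ times the $\rho_a$-mass of the adjacent part of length $m/2$. So at least a third of the mass of $I$ lies at distance at least $m/2$ from $s$. Consequently,
$$\min\{U_\alpha-T,\ T-L_\alpha\}\ge\delta m|T|/24.\tag{8}$$

*Step 2: an entire approximation.* Let $\Phi(z)=-\int_0^\infty\rho_a(z+t)\,dt$. Then $\Phi'=\rho_a$ and $\Phi''=-\gamma\tanh(z/(2a))\rho_a$.

For $|y|\le a$, we have $\operatorname{Re}\cosh\frac{x+iy}{2a}\ge e^{|x|/(2a)-1}$ and $|\tanh\frac{x+iy}{2a}|\le1$. Thus $\rho_a$ is analytic near this strip, with $|\rho_a(x+iy)|\le e^{2a-\gamma|x|}$ on it. It follows that $\Phi,\Phi',\Phi''$ all satisfy the hypothesis of Lemma 1 with
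$$D=3e^{2a},\qquad h(x)=\gamma\min\{\max\{x,0\},k\}.$$
Let $\eta=c_1\delta$, with $c_1$ a small absolute constant fixed below, and take
$$\tau=\tau_0+3+\log(12/\eta)\le C\log\alpha.$$
Put $\tilde\Phi=Q*\Phi$ and $E=\tilde\Phi-\Phi$. Convolution commutes with differentiation, so on the real line
$$|E|,\ |E'|,\ |E''|\le\eta e^{-h}.\tag{9}$$
We will also use
$$e^{-h(t)}\le e^2\rho_a(t)\qquad(-2\le t\le k+2).\tag{10}$$
In particular, $|E'(s)|\le e^2\eta\rho_a(s)\le\rho_a(s)/2$.

*Step 3: admissibility.* Define
$$v_k(s,z)=\frac{\tilde\Phi(z)-\tilde\Phi(s)}{\tilde\Phi'(s)}.$$
For real $z$,
$$v_k-T=\frac{E(z)-E(s)-E'(s)T}{\rho_a(s)+E'(s)}.$$
We claim that the numerator has modulus at most $C\eta\rho_a(s)\,m|T|$.

Suppose $|z-s|\le1$. By (9) and (10), $|E''|\le e^3\eta\rho_a(s)$ on $I$. Also $|T-(z-s)|\le m^2$ and $|T|\ge m/e$. Taylor's formula proves the claim.

Suppose $|z-s|>1$, so that $m=1$. Let $z'=\min\{s,z\}$ and $t_0=\max\{z',-2\}$. Then $[t_0,t_0+1]\subset I\cap[-2,k+2]$ and $h(t_0)=h(z')$. By (10),
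$$\rho_a(s)|T|=\int_I\rho_a\ge e^{-3}e^{-h(z')}.$$
Since $h$ is nondecreasing, $|E(z)|+|E(s)|\le2\eta e^{-h(z')}$. Together with the bound on $E'(s)$, this proves the claim.

Hence $|v_k-T|\le C\eta m|T|$, with $C$ independent of $c_1$. For small $c_1$, (8) shows that $v_k$ satisfies (6).

*Step 4: growth and gluing.* We have $a\le k+1$, $\tilde\Phi'(s)\ge e^{-k-1}/2$ and $|\tilde\Phi''(s)|\le2$. Also
$$\partial_sv_k=-1-v_k\,\tilde\Phi''(s)/\tilde\Phi'(s).$$
Lemma 1 therefore bounds $|v_k|$ and $|\partial_sv_k|$ by $\alpha^{C(1+k+|z|)}$ for complex $z$. For $k<0$, put $v_k(s,z)=-v_{-k}(-s,-z)$. By reflection and mixing,
$$v(s,z)=\sum_{k\in\mathbb Z}\max\{0,1-|s-k|\}\,v_k(s,z)$$
has the stated properties. ∎

Since $\chi'\ge1/(4r)$ almost everywhere, Lemma 2 proves Proposition 1 for $\alpha\ge8$. For $80/79<\alpha<8$, use the function constructed for $\alpha=8$. It is $\alpha$-admissible, and $8^{Cr}\le\alpha^{C'r}$ for an absolute constant $C'$.

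### A.3 The case α ≤ 80/79

Here $\beta\le1/80$. Let $v^{(8)}$ be the function from Lemma 2 with $\alpha=8$, and put
$$\lambda=\max\{8\beta,1/(10r)\}\le1/10,\qquad s_0=\log(3/2),$$
$$v_+(s,z)=\lambda^{-1}v^{(8)}(\lambda s+s_0,\lambda z+s_0).$$
We show that $v_+$ is $\alpha$-admissible at every $s\ge-1$. Write $\hat t=\lambda t+s_0$. By (6),
$$\int_s^z\frac{w_8(\hat t)}{w_8(\hat s)}\,dt\le v_+(s,z)\le\int_s^z\frac{w_8(-\hat t)}{w_8(-\hat s)}\,dt.$$
We apply comparison to each side, using $(\log w_\alpha)'(t)=\beta\sigma(-t)-\sigma(t)$.

*Upper inequality.* We have
$$\frac d{dt}\log\frac{w_\alpha(-t)}{w_8(-\hat t)}=\sigma(-t)-\beta\sigma(t)+\lambda\big(\tfrac{15}8\sigma(\hat t)-1\big).$$
For $t\ge0$, $\sigma(\hat t)\ge3/5$, so this is at least $\lambda/8-\beta\ge0$. For $t\le0$, it is at least $1/2-\beta-\lambda>0$. Hence $v_+\le U_\alpha$.

*Lower inequality.* Let $K(t)=\log(w_8(\hat t)/w_\alpha(t))$. For $t\ge-2$,
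$$K'(t)\ge\sigma(-2)-\lambda-\beta>0.119-0.1125>0.$$
It thus suffices to prove $K(t)\le K(-1)$ for $t\le-2$. For such $t$,
$$\log w_\alpha(-1)-\log w_\alpha(t)\le\frac\lambda8(-1-t)-\log\frac{\sigma(2)}{\sigma(1)}.$$
Put $H(x)=\log w_8(x)-x/8$. Since $H'=\frac34-\frac{15}8\sigma$, the function $H$ increases up to $-s_0$ and then decreases. Therefore
$$\begin{aligned}K(t)-K(-1)&\le H(\hat t)-H(s_0-\lambda)-\log\frac{\sigma(2)}{\sigma(1)}\\&\le H(-s_0)-H(s_0)-0.18=\tfrac38s_0-0.18<0.\end{aligned}$$
Hence $v_+\ge L_\alpha$ for $s\ge-1$.

*Gluing.* By reflection, $v_-(s,z)=-v_+(-s,-z)$ is admissible at every $s\le1$. Let $p(s)=(1+\operatorname{clip}(s))/2$. Then $v=pv_++(1-p)v_-$ is admissible at every $s$.

Since $\beta\le\log\alpha$, we have $\lambda r\le1/10+8r\log\alpha$. For $|s|\le r$ and $|z|\le2r$, Lemma 2 gives
$$|v_\pm|\le A_0/\lambda\le10rA_0,\qquad|\partial_sv_\pm|\le A_0,\qquad A_0=C\alpha^{Cr}.$$
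Finally, $\chi'=1/(4r)+p'/2$, so $|\partial_sv|\le A_0+20rA_0p'\le40rA_0\chi'$ almost everywhere. This completes the proof of Proposition 1. ∎

## B Proofs of Theorem 1 and Its Corollaries

### B.1 Proof of Theorem 1

Expand the function from Proposition 1 as $v(s,z)=\sum_{j\ge0}c_j(s)z^j$. By Cauchy's estimate, $c_j\circ\chi^{-1}$ is bounded by $A(2r)^{-j}$ and is Lipschitz with the same constant.

Define $b_j\in L^2[-1,1]$ to equal $\sqrt2\,c_j(-r)$ on $[-1,0)$ and $\sqrt2\,(c_j\circ\chi^{-1})'$ on $[0,1]$. Then $\langle b_j,\psi(s)\rangle=c_j(s)$ and $\|b_j\|\le2A(2r)^{-j}$. Set
$$V^\alpha_\theta=\bigoplus_{j\ge0}2^{(j+1)/2}\,b_j\otimes\theta^{\otimes j}.$$
It follows that
$$\|V^\alpha_\theta\|^2\le8A^2\sum_{j\ge0}2^{-j}=16A^2,\qquad\langle V^\alpha_\theta,\Psi(s,x)\rangle=v(s,\langle\theta,x\rangle).\tag{11}$$
By (6), $v(s,z)$ has the sign of $z-s$. Definition 2 therefore gives $f_{V^\alpha_\theta}(x)=\langle\theta,x\rangle$.

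By (5) and (11), $R_\alpha(f)-R_\alpha(\theta)\le\langle-\Gamma_\alpha(f),V^\alpha_\theta\rangle$, which proves (4). Moreover, for $s\in[-r,r]$,
$$\ell_\alpha(ys)-\ell_\alpha(y\langle\theta,x\rangle)\le\phi_\alpha(s,y)\,\langle V^\alpha_\theta,\Psi(s,x)\rangle.\tag{12}$$
Indeed, this is (5) when $ys<r$. When $ys=r$, the right side is zero and the left side is nonpositive.

At $s=f_W(x)$, either $S(s)=0$, or $s=r$ and $S(s)>0$, or $s=-r$ and $S(s)<0$. In each case $\phi_\alpha(s,y)S(s)\le0$ for both labels. Thus $\langle-G_\alpha(W),W\rangle\le0$, and taking expectations in (12) proves (3).

If the left side of (3) exceeds $\epsilon$, then $G_\alpha(W)\ne0$. Since $\|G_\alpha(W)\|\le1$, the right side then exceeds $\epsilon\|G_\alpha(W)\|$. This is the SLQC assertion. ∎

### B.2 Proof of Corollary 1

If $\bar\alpha=\alpha$, apply Theorem 1. Otherwise (1) gives $0\le\ell_{\bar\alpha}-\ell_\alpha\le\epsilon/2$. An excess $\alpha$-risk above $\epsilon$ then implies an excess $\bar\alpha$-risk above $\epsilon/2$. Apply Theorem 1 with $\bar\alpha$ and $\epsilon/2$. ∎

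### B.3 Proof of Corollary 2

The chosen score $s$ satisfies $\phi_\alpha(s,y)S(s)\le1/2$ for both labels. Hence $\|W_{t+1}\|^2\le\|W_t\|^2+2$. Summing (12) bounds the regret by
$$\langle V^\alpha_\theta,W_{n+1}\rangle\le B_{\alpha,r}\sqrt{2n}.$$
For i.i.d. data, $f_t$ is independent of $(X_t,Y_t)$. The loss is convex in the predicted probability, so $R_\alpha(\bar f)\le\frac1n\sum_tR_\alpha(f_t)$. Taking expectations gives the risk bound.

At round $t$, the inner products with earlier features cost $O(td)$ operations, after which each evaluation of $S$ costs $O(t)$. By (2), $S$ is $(t/2)$-Lipschitz in $\chi(s)$. Bisection therefore needs $O(\log(t+1))$ evaluations. ∎

## C Proof of Theorem 2

Write $\ell=\ell_\alpha$, $d=4n$, $M=2/\beta$ and $\Lambda=(\kappa/\epsilon)\sup_\theta\|V_\theta\|$. We may assume $\Lambda<\infty$.

Let $x^*$ maximize $\|g\|$ on the cube $\mathcal C=\{\pm d^{-1/2}\}^d$. After changing the signs of coordinates, we may assume $x^*=d^{-1/2}(1,\dots,1)$. For $u\in\{\pm1\}^n$, put
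$$\theta_u=rd^{-1/2}(1,\dots,1,u),\qquad V_u=V_{\theta_u},$$
where the first $3n$ entries are ones. Then $\|\theta_u\|=r$ and $\langle\theta_u,x^*\rangle\ge r/2\ge1$.

*Step 1: duality.* Over distributions on $\mathcal C\times\{\pm1\}$, maximize $R_\alpha(0)-R_\alpha(\theta_u)$ subject to $\mathbb E[Y\langle g(X),V_u\rangle]\le0$. This finite linear program is feasible, as an independent uniform label shows. By hypothesis, its value is at most $\epsilon$. Duality gives $\lambda_u\ge0$ such that $F_u(x)=\lambda_u\langle g(x),V_u\rangle$ satisfies
$$\ell(0)-\ell(z)-\epsilon\le F_u(x)\le\ell(-z)-\ell(0)+\epsilon,\qquad z=\langle\theta_u,x\rangle,\ x\in\mathcal C.\tag{13}$$
In particular, $|F_u|\le M$.

By (1), the hypothesis applies to the point mass at $(x^*,1)$. It yields $\langle g(x^*),V_u\rangle\ge(\epsilon/\kappa)\|g(x^*)\|>0$. Hence $\Lambda\ge1$, and $F_u(x^*)\le M$ gives
$$\|g(x^*)\|\,\|\lambda_uV_u\|\le M\Lambda.\tag{14}$$

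*Step 2: symmetrization.* Let $\varrho=r/4$ and $z\in[-\varrho,\varrho]$. Draw $u$ uniformly. Given $u$, let $\sqrt d\,X$ have independent $\pm1$ coordinates, the first $3n$ with mean 0 and the last $n$ with means $(z/\varrho)u_i$. Put $P(z)=\mathbb EF_u(X)$.

The variable $\langle\theta_u,X\rangle$ has mean $z$ and variance at most $r^2/d\le\epsilon^2$. Since $\ell$ is 1-Lipschitz, (13) gives
$$|P(z)|\le M,\qquad\ell(0)-\ell(z)-2\epsilon\le P(z)\le\ell(-z)-\ell(0)+2\epsilon.\tag{15}$$

Average $g$ over the first $3n$ coordinates, and let $\hat g_S$ be the Fourier–Walsh coefficients of the result. Let $\hat V_S$ be those of $u\mapsto\lambda_uV_u$. Then
$$P(z)=\sum_{S\subseteq\{1,\dots,n\}}(z/\varrho)^{|S|}\langle\hat g_S,\hat V_S\rangle.$$
So $P$ is a polynomial. By Cauchy–Schwarz, Parseval and (14), $|P|\le M\Lambda$ on the complex disc $|z|\le\varrho$.

*Step 3: growth near the origin.* In the upper half of this disc, the harmonic measure of the arc at $z$ is
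$$\frac2\pi\arg\frac{\varrho+z}{\varrho-z}\le\frac4\pi\arctan\frac{|z|}\varrho\le\frac{2|z|}\varrho.$$
The lower half is symmetric. Subharmonicity of $\log|P|$ gives
$$|P(z)|\le Me^{\tau|z|}\quad(|z|\le\varrho),\qquad\tau:=\frac2\varrho\log(e\Lambda).\tag{16}$$
It remains to prove $\tau\ge c\log\bar\alpha$.

*Step 4: bounded $\bar\alpha$.* By (1) and (15), $P(1)-P(-1)>1/4$. If $\tau\le1$, apply the Schwarz lemma to $P(z)-P(-z)$ on the disc of radius $1/\tau\le\varrho$. This gives $1/4\le2eM\tau$. Thus, whether or not $\tau\le1$,
$$\tau\ge\frac\beta{16e}\ge\frac{\log\bar\alpha}{16e\,\bar\alpha}.\tag{17}$$

*Step 5: large $\bar\alpha$.* Suppose $\bar\alpha\ge2$, so that $M\le4$. We have $\epsilon\le2/(\bar\alpha-1)$ and $\ell_\infty(z)=\frac12-\frac12\tanh(z/2)$. By (1) and (15),
$$\big|P(z)-\tfrac12\tanh(z/2)\big|\le5/(\bar\alpha-1)\qquad(z\in[-\varrho,\varrho]).$$
Consider $E(z)=2\cosh(z/2)P(z)-\sinh(z/2)$ on the upper half-disc of radius $2\pi<\varrho$. Its modulus is at most $C/\bar\alpha$ on the diameter and, by (16), at most $Ce^{2\pi\tau}$ on the arc. On the other hand, $|E(i\pi)|=1$.

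Let $\mu\in(0,1)$ be the harmonic measure of the arc at $i\pi$, an absolute constant. Subharmonicity gives $1\le C\bar\alpha^{-(1-\mu)}e^{2\pi\mu\tau}$, so $\tau\ge c\log\bar\alpha-C$.

This proves $\tau\ge c\log\bar\alpha$ when $\bar\alpha$ exceeds an absolute constant, and (17) covers the remaining values. Finally, $\Lambda=e^{\tau r/8-1}\ge e^{-1}\bar\alpha^{cr}$. ∎

## D Proof of Theorem 3

Let $b=4\pi^2/\log\bar\alpha$, let $k$ be the largest odd integer not exceeding $r/(\sqrt2\,b)$, and put $d=2k$. For $r_0$ large, we have $b\le1$, $k+1\le r/b$ and $k\ge cr\log\bar\alpha$.

Let $X=x/\sqrt d$, with $x$ uniform on $\{\pm1\}^d$. For each $k$-element set $S$ of coordinates, consider the label $Y=\prod_{i\in S}x_i$.

*A logistic classifier has a detectable advantage.* The parameters $\theta=\pm b\sqrt d\,\mathbf 1_S$ have norm $\sqrt2\,bk\le r$. We use the identities
$$\tfrac12\tanh(z/2)=\int_0^\infty\frac{\sin\omega z}{\sinh\pi\omega}\,d\omega,\qquad\mathbb E\big[Ye^{i\omega b\sum_{j\in S}x_j}\big]=(i\sin\omega b)^k.$$
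For one choice of sign, they give $R_\infty(\theta)=\frac12-I$, where
$$I=\frac1b\int_0^\infty\frac{\sin^kt}{\sinh(\pi t/b)}\,dt.$$
The integrals over successive intervals of length $\pi$ alternate in sign. Each is at most half the preceding one in modulus, because $\sinh(u+u')\ge e^{u'}\sinh u$ for $u,u'\ge0$. Thus $I$ is at least half of its first term, and
$$I\ge\frac{e^{-\pi^2/(2b)}}b\int_0^{\pi/2}\sin^kt\,dt\ge\frac{\bar\alpha^{-1/8}}{b\sqrt{k+1}}\ge\frac{\bar\alpha^{-1/8}}{\sqrt r}\ge\bar\alpha^{-5/8}.$$
By (1), any successful output $f$ satisfies
$$R_\infty(f)\le R_\alpha(f)\le\frac12-I+\frac3{\bar\alpha-1}\le\frac12-\frac1{\bar\alpha},$$
provided $r_0$ is large. Equivalently, the Fourier–Walsh coefficient of $\tanh(f/2)$ at $S$ is at least $2/\bar\alpha$.

*Finding such an output takes many queries.* Write a query as $\varphi_0(x)+y\varphi_1(x)$, where $|\varphi_1|\le1$. Let the oracle answer $\mathbb E\varphi_0$ whenever that answer is within tolerance. By Parseval, this answer is valid for all but $\xi^{-2}$ sets $S$.

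Fix the algorithm's randomness and follow the run in which every query receives this answer. For all but $q/\xi^2$ sets $S$, this is the actual run. By Parseval again, its output is successful for at most $\bar\alpha^2$ sets. Averaging over the randomness gives
$$\frac q{\xi^2}+\bar\alpha^2\ge\frac23\binom{2k}k\ge\frac23\,2^k.$$
Since $k\ge cr\log\bar\alpha$, the theorem follows after increasing $r_0$ and decreasing $c$. ∎
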